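# A SHORT PROOF OF THE ERROR ESTIMATES FOR BOUNDARY CONTROL PROBLEMS ON CONVEX CURVED DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Neumann and Dirichlet boundary control problems for a monotone semilinear elliptic equation in a bounded convex plane domain of class $C^2$, together with the same problems on inscribed polygons with edges of length at most $h$. Suppose that local solutions on the polygons converge, weakly in $H^1$ or $H^{1/2}$ of the boundary, respectively, to a local solution satisfying the second order sufficient condition. Casas and Sokolowski proved that the $L^2$ error in the control is then $O(h^{5/3})$ in the Neumann case and $O(h)$ in the Dirichlet case. We prove both theorems, including the estimates for the states and adjoint states, by one short argument that needs no harmonic analysis on Lipschitz domains. In the Neumann case it gives the order $h^2$, which cannot be improved in general.

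**Key words.** Neumann control, Dirichlet control, polygonal approximation, error estimates, Rellich identity

**AMS subject classifications.** 49J20, 49K20, 35J65

## 1. Introduction

This paper concerns the error made in a boundary control problem when a convex domain $\Omega\subset\mathbb R^2$ of class $C^2$ is replaced by an inscribed polygon $\Omega_h$ whose longest edge has length $h$. Neither the state nor the control is discretized. Casas and Sokolowski [6] studied this question for a Neumann problem (NP) and a Dirichlet problem (DP). Their main results, [6, Theorems 6.1 and 9.1], concern local solutions converging to a local solution that satisfies the second order sufficient condition. They give the orders $h^{5/3}$ and $h$, respectively, for the controls. Our aim is a simpler proof of both theorems under the same hypotheses.

In section 7 we obtain the order $h^2$ for the Neumann controls, and an example shows that it is sharp. For the states and adjoint states we obtain $h^{\min\{2,5/2-s\}}$ in $H^s(\Omega_h)$, $0\le s\le3/2$, where [6] has $h^{\min\{5,6-2s\}/3}$. For $s=0$ and $s=1$ these are the orders of the geometric error in the finite element analysis of linear equations; see Boffi and Gastaldi [1]. In section 8 we obtain the order $h$ for the Dirichlet problem, which is sharp by a result of Casas, Günther, and Mateos [3]. We know of no proof of the two theorems other than that in [6], and of no earlier estimate of order $h^2$ for (NP).

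As in [6], we transport the control from the polygon to $\partial\Omega$ and compare the adjoint states that it produces in the two domains. Three observations shorten the proof.

1. The second order condition directly implies $J'(u)(u-\bar u)\ge\mu\|u-\bar u\|^2$ near the optimal control $\bar u$, and the first order condition on the polygon can be transported pointwise. This treats (NP) and (DP) together. It removes the enlarged critical cones, the two separate coercivity arguments, and the comparison of the two variational inequalities as integrals over different curves.
2. The error in a normal derivative is $O(h)$, but its mean on each edge is $O(h^2)$ by the divergence theorem. One duality identity on the polygon then replaces the intermediate problems, the two Aubin–Nitsche arguments, and the trace inequality responsible for the exponent $5/3$.
3. In a convex domain the required $H^{1/2}$ and $H^{3/2}$ bounds follow from two integrations by parts, with constants independent of $h$. In [6] they are imported from the theory of boundary value problems on Lipschitz domains.

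The individual tools have precedents. The normalization argument in Theorem 6.3 is standard in second order analysis [5, 6, 7], and related growth conditions are used for stability in [9]. Inequality (4.2) appears in Bramble and King [2], and subtracting edge means is a familiar device for nonconforming finite elements. We use Rellich's identity [15] as Jerison and Kenig do [11], and a duality similar to that of Lemma 5.2 occurs in homogenization [14]. Inequality (5.3) is an easy convex case of Dahlberg's area integral estimate [8]; see [12, 13] for general Lipschitz domains and the connection with $H^{1/2}$. All these tools are proved below in the form needed. We quote only standard facts on Sobolev spaces, the existence and regularity results of section 2, and the derivatives of the cost functional.

The paper is organized as follows. Sections 2 and 3 present the problems and their optimality conditions. Section 4 introduces the polygons and estimates the error in the boundary data. Section 5 contains the linear estimates, and section 6 reduces the error in the control to an error in the adjoint state. The two main theorems are proved in sections 7 and 8.

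## 2. Neumann and Dirichlet control problems

We write $\Gamma=\partial\Omega$ and denote the norm of $L^2(S)$ by $\|\cdot\|_S$. Both problems have the form

$$
\min_{u\in U}\ J(u)=\int_\Omega L(x,y_u)\,dx+\frac N2\|u\|_\Gamma^2,\qquad U=\{u\in L^2(\Gamma):\alpha\le u\le\beta\},
$$

where the state $y_u$ solves

$$
-\Delta y+a(x,y)=0\ \text{ in }\Omega,\qquad \mathcal By=u\ \text{ on }\Gamma. \tag{2.1}
$$

The operator $\mathcal B$, a companion operator $\mathcal T$, and a space $X$ of regular controls are given by

$$
\begin{array}{llll}
\text{(NP)}&\mathcal By=\partial_\nu y,&\mathcal T\varphi=\varphi|_\Gamma,&X=H^1(\Gamma),\\[2pt]
\text{(DP)}&\mathcal By=y|_\Gamma,&\mathcal T\varphi=-\partial_\nu\varphi,&X=H^{1/2}(\Gamma).
\end{array}
$$

The following hypotheses, taken from [6], are in force throughout.

**(A1)** $\Omega\subset\mathbb R^2$ is bounded, open, and convex, $\Gamma$ is of class $C^2$, $N>0$, and $-\infty\le\alpha<\beta\le+\infty$.

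**(A2)** $L$ and $a$ are Carathéodory functions of class $C^2$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$, $a(\cdot,0)\in L^\infty(\Omega)$, and $a_y\ge0$. For $y$ in any bounded interval, the derivatives $L_y,L_{yy},a_y,a_{yy}$ are bounded and Lipschitz in $y$, uniformly in $x$.

**(A3)** For (NP), $a_y\ge\Lambda>0$ on $E\times\mathbb R$ for some $E\subset\Omega$ of positive measure. For (DP), $\alpha$ and $\beta$ are finite.

By shrinking $E$ we may assume that it is compact. Hypothesis (N3) of [6], which ensures the existence of a global solution, is not needed.

Every $u\in U$ has a unique bounded state, and the same holds on a convex polygon [4, 5, 16]. For (DP) the state is defined by transposition. When $u\in X$, as will always be the case below, it is the usual variational solution in $H^1(\Omega)$. We use two classical regularity results [10].

**(R1)** Let $2\le p<\infty$, $w\in H^1(\Omega)$, $\Delta w\in L^p(\Omega)$, and $\mathcal Bw=b$, where $b\in W^{1-1/p,p}(\Gamma)$ in the Neumann case and $b=0$ in the Dirichlet case. Then
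$$
\|w\|_{W^{2,p}(\Omega)}\le C\big(\|\Delta w\|_{L^p(\Omega)}+\|b\|_{W^{1-1/p,p}(\Gamma)}+\|w\|_{H^1(\Omega)}\big).
$$

**(R2)** On a convex polygon, the same hypotheses with $p=2$ imply $w\in H^2$. We use no estimate for this norm.

## 3. First and second order optimality conditions

The adjoint state $\varphi_u$ solves

$$
-\Delta\varphi+a_y(x,y_u)\varphi=L_y(x,y_u)\ \text{ in }\Omega,\qquad\mathcal B\varphi=0\ \text{ on }\Gamma. \tag{3.1}
$$

The derivatives of $J$ are well known [4, 5, 16]. The first is $J'(u)v=\int_\Gamma d_uv\,d\sigma$, where $d_u=Nu+\mathcal T\varphi_u$. Let $\bar u$ be a local minimum, and write $\bar y,\bar\varphi,\bar d$ for $y_{\bar u},\varphi_{\bar u},d_{\bar u}$. The first order condition, in pointwise form, says that for a.e. $x\in\Gamma$,

$$
\bar d(x)\,(t-\bar u(x))\ge0\quad\text{for all real }t\in[\alpha,\beta]. \tag{3.2}
$$

Put $A=-\Delta+a_y(x,\bar y)$ and $q=L_{yy}(x,\bar y)-\bar\varphi\,a_{yy}(x,\bar y)\in L^\infty(\Omega)$. Then

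$$
J''(\bar u)v^2=N\|v\|_\Gamma^2+\int_\Omega qz_v^2\,dx, \tag{3.3}
$$

where $Az_v=0$ and $\mathcal Bz_v=v$ in the following sense. If $Gf$ denotes the solution of $Aw=f$, $\mathcal Bw=0$, then

$$
\int_\Omega z_vf\,dx=\int_\Gamma v\,\mathcal TGf\,d\sigma\qquad\forall f\in L^2(\Omega). \tag{3.4}
$$

Variational solutions satisfy (3.4) by Green's formula. By (R1), $\mathcal TG$ is bounded from $L^2(\Omega)$ to $H^{1/2}(\Gamma)$, hence compact into $L^2(\Gamma)$. Its adjoint $v\mapsto z_v$ is therefore compact from $L^2(\Gamma)$ to $L^2(\Omega)$.

The critical cone $C_{\bar u}$ consists of the $v\in L^2(\Gamma)$ such that $\bar dv=0$ a.e. and

$$
v\ge0\ \text{ where }\bar u=\alpha,\qquad v\le0\ \text{ where }\bar u=\beta. \tag{3.5}
$$

The second order sufficient condition is

$$
J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}. \tag{3.6}
$$

## 4. Control problems (NP$_h$) and (DP$_h$)

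We use the polygons and the parametrization of [6]. Consecutive nodes $x_j$ divide $\Gamma$ into short arcs. The chords $I_j=[x_j,x_{j+1}]$ form the boundary $\Gamma_h$ of a convex polygon $\Omega_h\subset\Omega$. Let $h_j=|I_j|$ and $h=\max_jh_j$. Throughout, $h$ is sufficiently small and $C$ is independent of $h$.

Let $\tau_j,\nu_j$ be the unit tangent and outward normal on $I_j$, and let $\tau_h,\nu_h$ be the resulting fields on $\Gamma_h$. Each arc is a graph over its chord, which defines a bi-Lipschitz map $g_h:\Gamma_h\to\Gamma$,

$$
g_h(x_j+t\tau_j)=x_j+t\tau_j+\phi_j(t)\nu_j,\qquad0\le t\le h_j.
$$

The functions $\phi_j\ge0$ vanish at both endpoints and have uniformly bounded second derivatives. Hence

$$
\phi_j\le Ch^2,\qquad|\phi_j'|\le Ch,\qquad|\tau\circ g_h-\tau_h|+|\nu\circ g_h-\nu_h|\le Ch. \tag{4.1}
$$

The Jacobian of $g_h$ is $(1+\phi_j'^2)^{1/2}=1+O(h^2)$, so $\|v\|_\Gamma$ and $\|v\circ g_h\|_{\Gamma_h}$ are uniformly equivalent.

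Let $\pi_h$ be the orthogonal projection in $L^2(\Gamma_h)$ that replaces a function by its mean on each $I_j$. For $w\in H^2(\Omega)$ put

$$
\delta_hw=(\partial_\nu w)\circ g_h-\partial_{\nu_h}w\quad\text{on }\Gamma_h.
$$

**LEMMA 4.1.** *For $w\in H^1(\Omega)$,*

$$
\|w\circ g_h-w\|_{\Gamma_h}\le Ch\|w\|_{H^1(\Omega)}. \tag{4.2}
$$

*For $w\in H^2(\Omega)$,*

$$
\|\delta_hw\|_{\Gamma_h}+\|(\partial_\tau w)\circ g_h-\partial_{\tau_h}w\|_{\Gamma_h}\le Ch\|w\|_{H^2(\Omega)}, \tag{4.3}
$$

$$
\|\pi_h\delta_hw\|_{\Gamma_h}\le Ch^2\big(\|\Delta w\|_{L^\infty(\Omega)}+\|\partial_\nu w\|_{L^\infty(\Gamma)}\big). \tag{4.4}
$$

*Proof.* Let $S_j$ be the region between $I_j$ and its arc. These regions are disjoint, and $|S_j|\le Ch^2h_j$. For smooth $w$ and $x=x_j+t\tau_j$,

$$
|w(g_h(x))-w(x)|^2\le\phi_j(t)\int_0^{\phi_j(t)}|\nabla w(x+s\nu_j)|^2\,ds.
$$

Integrating in $t$, summing over $j$, and using density gives (4.2). Applying (4.2) to $\nabla w$ and using (4.1) and the trace theorem gives (4.3). Finally, the divergence theorem in $S_j$ yields

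$$
\int_{I_j}\delta_hw\,d\sigma=\int_{S_j}\Delta w\,dx+\int_{I_j}\Big(1-\sqrt{1+\phi_j'^2}\Big)(\partial_\nu w)\circ g_h\,d\sigma.
$$

Division by $h_j$ proves (4.4). ∎

Problems (NP$_h$) and (DP$_h$) are obtained by replacing $\Omega,\Gamma,\nu$ with $\Omega_h,\Gamma_h,\nu_h$ in section 2. We write $\mathcal T_h$ for the counterpart of $\mathcal T$. A local minimum $\bar u_h$, with state $\bar y_h$ and adjoint state $\bar\varphi_h$, satisfies a.e. on $\Gamma_h$

$$
(N\bar u_h+\mathcal T_h\bar\varphi_h)(t-\bar u_h)\ge0\quad\text{for all real }t\in[\alpha,\beta]. \tag{4.5}
$$

## 5. Estimates for linear equations

In this section $D$ is either $\Omega$ or $\Omega_h$, with unit tangent $\tau$ and outward normal $\nu$. Choose the origin in $\Omega$. There are fixed $r,R>0$ such that, for small $h$,

$$
\{|x|<r\}\cup E\subset D\subset\{|x|<R\}.
$$

By convexity, $r\le x\cdot\nu\le R$ on $\partial D$, and these domains have a uniform Lipschitz character. We give $H^s(D)$ the quotient norm from $H^s(\mathbb R^2)$. The constants in the usual trace, Poincaré, and interpolation inequalities, and in the equivalence with the intrinsic norms, are then independent of $h$.

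**LEMMA 5.1.** *Let $c$ be measurable with $0\le c\le M$, let $w\in H^1(D)$, and put $f=-\Delta w+cw$. Then*

$$
\|w\|_{H^{1/2}(D)}\le C\big(\|w\|_{\partial D}+\|f\|_{H^{-1}(D)}\big). \tag{5.1}
$$

*If $w\in H^2(D)$ and $m=\min\{\|\partial_\tau w\|_{\partial D},\|\partial_\nu w\|_{\partial D}\}$, then*

$$
\|w\|_{H^{3/2}(D)}+\|\nabla w\|_{\partial D}\le C\big(m+\|w\|_{\partial D}+\|f\|_D\big). \tag{5.2}
$$

*The constants depend only on $r$, $R$, and $M$.*

*Proof.* Let $\gamma(x)=\inf\{t>0:x\in tD\}$ be the gauge of $D$. It is convex, equals $1$ on $\partial D$, and satisfies $1/R\le|\nabla\gamma|\le1/r$ a.e. Wherever it is of class $C^2$, we have $\Delta(\gamma^2)\ge2|\nabla\gamma|^2\ge2/R^2$.

Suppose first that $w$ is harmonic. Testing with $(1-\gamma^2)w\in H_0^1(D)$ and integrating by parts gives

$$
\int_D(1-\gamma^2)|\nabla w|^2\,dx=\frac12\int_D\nabla(\gamma^2)\cdot\nabla(w^2)\,dx\le\frac1r\|w\|_{\partial D}^2-\frac1{R^2}\|w\|_D^2. \tag{5.3}
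$$

For $D=\Omega$ the integration by parts is legitimate because $\gamma^2\in C^{1,1}$. For $D=\Omega_h$ we perform it on each triangle with vertices $0,x_j,x_{j+1}$, where $\gamma$ is linear. By convexity, the normal derivative of $\gamma^2$ can only jump upward across a side shared by two triangles, so that side contributes a nonpositive term.

Set $W(x,t)=w(tx)$ on $Q=D\times(1/2,1)$. Since $tD=\{\gamma<t\}$, Fubini's theorem and (5.3) give

$$
\|W\|_{H^1(Q)}^2\le C\int_{1/2}^1\int_{tD}(w^2+|\nabla w|^2)\,dx\,dt\le C\int_D\big(w^2+(1-\gamma)|\nabla w|^2\big)\,dx\le C\|w\|_{\partial D}^2.
$$

The trace of $W$ at $t=1$ is $w$, so $\|w\|_{H^{1/2}(D)}\le C\|w\|_{\partial D}$.

In general, write $w=w_0+w_1$ with $w_0\in H_0^1(D)$ and $w_1$ harmonic. Testing $-\Delta w_0+cw_0=f-cw_1$ with $w_0$ gives $\|w_0\|_{H^1(D)}\le C(\|f\|_{H^{-1}(D)}+\|w_1\|_D)$. This proves (5.1).

Now let $w\in H^2(D)$ and $Y=\|\nabla w\|_{\partial D}$. Applying (5.1) with $c=0$ to the first derivatives of $w$, we get

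$$
\|\nabla w\|_{H^{1/2}(D)}\le C(Y+\|\Delta w\|_D). \tag{5.4}
$$

In the plane, the field $|\nabla w|^2x-2(x\cdot\nabla w)\nabla w$ has divergence $-2(x\cdot\nabla w)\Delta w$. Integration gives Rellich's identity

$$
\int_{\partial D}(x\cdot\nu)\big(|\partial_\tau w|^2-|\partial_\nu w|^2\big)\,d\sigma=2\int_{\partial D}(x\cdot\tau)\,\partial_\tau w\,\partial_\nu w\,d\sigma-2\int_D(x\cdot\nabla w)\Delta w\,dx.
$$

Consequently,

$$
rY^2\le2R\big(m^2+mY+\|\nabla w\|_D\|\Delta w\|_D\big).
$$

By (5.4) and Young's inequality, $Y\le C(m+\|\Delta w\|_D)$. Also, (5.1) and $\Delta w=cw-f$ give $\|w\|_D+\|\Delta w\|_D\le C(\|w\|_{\partial D}+\|f\|_D)$. These two bounds and (5.4) prove (5.2). ∎

**LEMMA 5.2.** *Assume in addition that $c\ge\Lambda$ on $E$. Let $w\in H^2(D)$, $f=-\Delta w+cw$, and $b=\partial_\nu w$. Then*

$$
\|w\|_{H^{3/2}(D)}+\|w\|_{\partial D}+\|\nabla w\|_{\partial D}\le C\big(\|f\|_D+\|b\|_{\partial D}\big). \tag{5.5}
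$$

*If $D=\Omega_h$, then also*

$$
\|w\|_{\Gamma_h}+\|w\|_{H^{1/2}(\Omega_h)}+h\|w\|_{H^{3/2}(\Omega_h)}\le C\big(\|f\|_{\Omega_h}+h\|b\|_{\Gamma_h}+\|\pi_hb\|_{\Gamma_h}\big). \tag{5.6}
$$

*Proof.* By Poincaré's inequality, $\int_D(|\nabla w|^2+cw^2)\,dx$ is uniformly coercive on $H^1(D)$. Hence $\|w\|_{\partial D}\le C\|w\|_{H^1(D)}\le C(\|f\|_D+\|b\|_{\partial D})$, and (5.5) follows from (5.2).

Let $z$ solve $-\Delta z+cz=0$ in $\Omega_h$ with $\partial_{\nu_h}z=w$ on $\Gamma_h$. By (R2), $z\in H^2(\Omega_h)$. Thus (5.5) bounds $\|z\|_{\Omega_h}$, $\|z\|_{\Gamma_h}$, and $\|\nabla z\|_{\Gamma_h}$ by $C\|w\|_{\Gamma_h}$. Green's formula gives

$$
\|w\|_{\Gamma_h}^2=\int_{\Omega_h}fz\,dx+\int_{\Gamma_h}b\,(z-\pi_hz)\,d\sigma+\int_{\Gamma_h}(\pi_hb)\,z\,d\sigma.
$$

Poincaré's inequality on each edge gives $\|z-\pi_hz\|_{\Gamma_h}\le h\|\nabla z\|_{\Gamma_h}$. This bounds the first term of (5.6). The other two are bounded by (5.1) and (5.5). ∎

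## 6. Stability analysis

Fix $M>0$ and let $U_M=\{u\in U\cap X:\|u\|_X\le M\}$. For both problems this set is bounded in $L^\infty(\Gamma)$. Constants may now depend on $M$.

**LEMMA 6.1.** *The following functions are bounded uniformly for $u\in U_M$ and small $h$:*

- *$y_u$ in $L^\infty(\Omega)$, and the state associated with $u\circ g_h$ in $L^\infty(\Omega_h)$;*
- *$y_u$ in $H^2(\Omega)$ for (NP), and in $H^1(\Omega)$ for (DP);*
- *$\varphi_u$ in $W^{2,4}(\Omega)\subset C^1(\bar\Omega)$, and $\Delta y_u,\Delta\varphi_u$ in $L^\infty(\Omega)$.*

*Proof.* Choose $K$ with $|u|\le K-1$ for all $u\in U_M$. We compare the states with sub- and supersolutions, by testing with the positive part of the difference. For (DP), use $\pm\big(K+\|a(\cdot,0)\|_{L^\infty(\Omega)}(R^2-|x|^2)/4\big)$. For (NP), use the solutions $y_{\pm K}$ of (2.1) with constant data $\pm K$. They belong to $C^1(\bar\Omega)$ by (R1), so (4.1) gives $\pm\partial_{\nu_h}y_{\pm K}\ge K-1$ for small $h$. They therefore serve in $\Omega_h$ as well.

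This proves the first assertion, and so $a$, $a_y$, and $L_y$, evaluated at $y_u$, are uniformly bounded. The other assertions follow from the energy estimates for (2.1) and (3.1), the embedding $H^1(\Omega)\subset L^4(\Omega)$, and (R1). ∎

We shall compare two pairs $(y_1,\varphi_1)$ and $(y_2,\varphi_2)$ solving the differential equations in (2.1) and (3.1) on $D$, with $y_1,y_2,\varphi_2$ uniformly bounded. The differences $e=y_1-y_2$ and $\eta=\varphi_1-\varphi_2$ satisfy

$$
-\Delta e+c_1e=0,\qquad-\Delta\eta+c_2\eta=f,\qquad|f|\le C|e|, \tag{6.1}
$$

where $c_1=\int_0^1a_y(x,y_2+te)\,dt$, $c_2=a_y(x,y_1)$, and

$$
f=L_y(x,y_1)-L_y(x,y_2)-\big(a_y(x,y_1)-a_y(x,y_2)\big)\varphi_2.
$$

Both coefficients are nonnegative and uniformly bounded. For (NP) they are at least $\Lambda$ on $E$. Thus section 5 applies to (6.1).

**LEMMA 6.2.** *Let $u,\bar u\in U_M$, $v=u-\bar u$, and $\rho=\|v\|_\Gamma$. Put $\kappa=3/2$ for (NP) and $\kappa=1/2$ for (DP). Then*

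$$
\|y_u-\bar y\|_{H^\kappa(\Omega)}+\|\varphi_u-\bar\varphi\|_{H^2(\Omega)}\le C\rho, \tag{6.2}
$$

$$
|J'(u)v-J'(\bar u)v-J''(\bar u)v^2|\le C\rho^3. \tag{6.3}
$$

*Proof.* Use (6.1) in $\Omega$ with $e=y_u-\bar y$ and $\eta=\varphi_u-\bar\varphi$, so that $\mathcal Be=v$ and $\mathcal B\eta=0$. The bound for $e$ is (5.5) or (5.1). The bound for $\eta$ then follows from the energy estimate and (R1).

Taylor's formula gives $|Ae|+|A\eta-qe|\le C(e^2+|e\eta|)$. The right-hand side is $O(\rho^2)$ in $L^2(\Omega)$, by (6.2) and the embedding $H^{1/2}(\Omega)\subset L^4(\Omega)$. Since $e-z_v=G(Ae)$, it follows that $\|A\eta-qz_v\|_\Omega\le C\rho^2$. Taking $f=A\eta$ in (3.4), we obtain

$$
J'(u)v-J'(\bar u)v=N\rho^2+\int_\Omega z_vA\eta\,dx=J''(\bar u)v^2+O(\rho^3).\qquad∎
$$

**THEOREM 6.3.** *Let $\bar u\in U_M$ satisfy (3.2) and (3.6). There are $\mu,\varepsilon>0$ such that*

$$
J'(u)(u-\bar u)\ge\mu\|u-\bar u\|_\Gamma^2\qquad\text{if }u\in U_M\text{ and }\|u-\bar u\|_\Gamma\le\varepsilon. \tag{6.4}
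$$

*Proof.* Otherwise there are $u_k\in U_M$ with $0<\rho_k=\|u_k-\bar u\|_\Gamma\to0$ and $J'(u_k)(u_k-\bar u)<\rho_k^2/k$. Along a subsequence, $v_k=(u_k-\bar u)/\rho_k$ converges weakly in $L^2(\Gamma)$ to some $v$ with $\|v\|_\Gamma\le1$, and $z_{v_k}\to z_v$ in $L^2(\Omega)$. Each $v_k$ satisfies (3.5) and $\bar dv_k\ge0$. These conditions define a closed convex set, so $v$ satisfies them too. By (6.3),

$$
\frac1{\rho_k}\int_\Gamma\bar dv_k\,d\sigma+N+\int_\Omega qz_{v_k}^2\,dx\le\frac1k+C\rho_k.
$$

Multiplying by $\rho_k$ and passing to the limit gives $\int_\Gamma\bar dv\,d\sigma\le0$. Hence $\bar dv=0$ a.e. and $v\in C_{\bar u}$. If instead we drop the first term, which is nonnegative, we get $N+\int_\Omega qz_v^2\,dx\le0$. Thus $v\ne0$ and $J''(\bar u)v^2\le0$, contrary to (3.6). ∎

The error estimates in [6] are stated under the following hypothesis.

**(H)** Each $\bar u_h$ is a local minimum of the problem on $\Omega_h$, and $u_h:=\bar u_h\circ g_h^{-1}$ converges weakly in $X$, as $h\to0$, to a local minimum $\bar u$ of the problem on $\Omega$ that satisfies (3.6).

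The existence of such families is a separate result [6, Theorems 5.5 and 8.7], which we neither use nor reprove. Under (H), $u_h\to\bar u$ in $L^2(\Gamma)$, and $u_h,\bar u\in U_M$ for some $M$ and all small $h$.

**COROLLARY 6.4.** *Under (H), for small $h$,*

$$
\|u_h-\bar u\|_\Gamma\le C\|(\mathcal T\varphi_{u_h})\circ g_h-\mathcal T_h\bar\varphi_h\|_{\Gamma_h}. \tag{6.5}
$$

*Proof.* Evaluate (4.5) at $g_h^{-1}(x)$ with $t=\bar u(x)$. This gives

$$
\big(Nu_h+(\mathcal T_h\bar\varphi_h)\circ g_h^{-1}\big)(u_h-\bar u)\le0\quad\text{a.e. on }\Gamma.
$$

Combining it with (6.4) for $u=u_h$, we find

$$
\mu\|u_h-\bar u\|_\Gamma^2\le\int_\Gamma\big(\mathcal T\varphi_{u_h}-(\mathcal T_h\bar\varphi_h)\circ g_h^{-1}\big)(u_h-\bar u)\,d\sigma.
$$

The Cauchy–Schwarz inequality concludes the proof. ∎

In the proofs of the two remaining theorems we write

$$
y=y_{u_h},\quad\varphi=\varphi_{u_h}\quad\text{in }\Omega,\qquad e=\bar y_h-y,\quad\eta=\bar\varphi_h-\varphi\quad\text{in }\Omega_h.
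$$

Lemma 6.1 bounds $y$, $\varphi$, and $\bar y_h$, so (6.1) holds in $\Omega_h$. Since $g_h$ is bi-Lipschitz, $\bar u_h$ belongs to $H^1(\Gamma_h)$ for (NP) and to $H^{1/2}(\Gamma_h)$ for (DP). Hence $e\in H^1(\Omega_h)$. By (R2), $\eta\in H^2(\Omega_h)$, and for (NP) also $e\in H^2(\Omega_h)$.

## 7. Error estimates for problems (NP$_h$)

The next result contains [6, Theorem 6.1], because $\min\{2,5/2-s\}\ge\min\{5,6-2s\}/3$ for $0\le s\le3/2$.

**THEOREM 7.1.** *Assume (A1)–(A3) and (H) for the Neumann problem. There is a constant $C$ such that, for all small $h$,*

$$
\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}\le Ch^2, \tag{7.1}
$$

$$
\|\bar y-\bar y_h\|_{H^s(\Omega_h)}+\|\bar\varphi-\bar\varphi_h\|_{H^s(\Omega_h)}\le Ch^{\min\{2,\,5/2-s\}},\qquad0\le s\le\tfrac32. \tag{7.2}
$$

*Proof.* The boundary conditions give $\partial_{\nu_h}e=\delta_hy$ and $\partial_{\nu_h}\eta=\delta_h\varphi$. By Lemmas 4.1 and 6.1, each of these two functions $b$ satisfies $h\|b\|_{\Gamma_h}+\|\pi_hb\|_{\Gamma_h}\le Ch^2$. Applying (5.6) to (6.1), first for $e$ and then for $\eta$, we obtain

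$$
\|w\|_{\Gamma_h}+\|w\|_{H^{1/2}(\Omega_h)}+h\|w\|_{H^{3/2}(\Omega_h)}\le Ch^2,\qquad w\in\{e,\eta\}. \tag{7.3}
$$

Since $\varphi$ is bounded in $C^1(\bar\Omega)$ and $|g_h(x)-x|\le Ch^2$, Corollary 6.4 gives

$$
\|u_h-\bar u\|_\Gamma\le C\big(\|\varphi\circ g_h-\varphi\|_{\Gamma_h}+\|\eta\|_{\Gamma_h}\big)\le Ch^2.
$$

This is (7.1). By (6.2), $y-\bar y$ and $\varphi-\bar\varphi$ are then $O(h^2)$ in $H^{3/2}(\Omega)$. By (7.3) and interpolation, $e$ and $\eta$ are $O(h^{\min\{2,5/2-s\}})$ in $H^s(\Omega_h)$. The triangle inequality gives (7.2). ∎

*Remark 7.2.* The order in (7.1) is sharp. Let $\Omega$ be the unit disk, let $\Omega_h$ be a regular polygon, and take $N=1$, $\alpha=-\infty$, $\beta=+\infty$, and

$$
a(x,y)=y,\qquad L(x,y)=(\psi-\Delta\psi)(x)\,y,\qquad\psi(x)=(1-|x|^2)^2.
$$

The adjoint states do not depend on the control, and $J''(\bar u)v^2=\|v\|_\Gamma^2$. We have $\bar\varphi=\psi$, and the unique solutions are $\bar u=0$ and $\bar u_h=-\bar\varphi_h|_{\Gamma_h}$. Applying (5.5) and (4.3) to $\eta=\bar\varphi_h-\psi$ shows that $u_h\to0$ in $H^1(\Gamma)$, so (H) holds.

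Let $z(x)=\exp(\xi\cdot x)$ with $|\xi|=1$. Both $z$ and $\eta$ solve $-\Delta w+w=0$ in $\Omega_h$, and therefore

$$
\int_{\Gamma_h}\eta\,\partial_{\nu_h}z\,d\sigma=-\int_{\Gamma_h}z\,\partial_{\nu_h}\psi\,d\sigma=\int_{\Omega\setminus\Omega_h}\operatorname{div}(z\nabla\psi)\,dx.
$$

The last integrand equals $8z>0$ on $\Gamma$, and $|\Omega\setminus\Omega_h|$ is of exact order $h^2$. Thus $\|\eta\|_{\Gamma_h}\ge c_0h^2$ for some $c_0>0$. Since $\psi=O(h^4)$ on $\Gamma_h$, we get $\|u_h-\bar u\|_\Gamma\ge c_0h^2/2$ for small $h$.

## 8. Error estimates for problems (DP$_h$)

We finish with the result of [6, Theorem 9.1].

**THEOREM 8.1.** *Assume (A1)–(A3) and (H) for the Dirichlet problem. There is a constant $C$ such that, for all small $h$,*

$$
\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}+\|\bar y-\bar y_h\|_{H^{1/2}(\Omega_h)}+\|\bar\varphi-\bar\varphi_h\|_{H^{3/2}(\Omega_h)}\le Ch. \tag{8.1}
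$$

*Proof.* Since $\varphi$ and $\partial_\tau\varphi$ vanish on $\Gamma$, the boundary conditions give

$$
e=y\circ g_h-y,\qquad\eta=\varphi\circ g_h-\varphi,\qquad\partial_{\tau_h}\eta=(\partial_\tau\varphi)\circ g_h-\partial_{\tau_h}\varphi\quad\text{on }\Gamma_h.
$$

All three are $O(h)$ in $L^2(\Gamma_h)$ by Lemmas 4.1 and 6.1. In view of (6.1), applying (5.1) to $e$ and then (5.2) to $\eta$ yields

$$
\|e\|_{H^{1/2}(\Omega_h)}+\|\eta\|_{H^{3/2}(\Omega_h)}+\|\nabla\eta\|_{\Gamma_h}\le Ch. \tag{8.2}
$$

By Corollary 6.4 and (4.3),

$$
\|u_h-\bar u\|_\Gamma\le C\|\partial_{\nu_h}\eta-\delta_h\varphi\|_{\Gamma_h}\le Ch.
$$

By (6.2), $\|y-\bar y\|_{H^{1/2}(\Omega)}+\|\varphi-\bar\varphi\|_{H^2(\Omega)}\le Ch$. Together with (8.2), this proves (8.1). ∎
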